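# A Simple Proof of the Monotonicity and Complexity of Proportional Link Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Day and Edelsbrunner showed that proportional link linkage (PLL) clustering is free of reversals and that it can be computed for $n$ objects in $O(n^2\log n)$ time and $O(n^2)$ space. We derive both results from one observation: a sum of two positive balances is positive. The resulting algorithm needs no cluster sizes, multiplication, or rounding. We also give a simpler proof of their companion result that integer link linkage permits reversals unless it is single linkage. Independently of these proofs, we show that for each fixed proportion strictly between 0 and 1, the time bound is optimal in the linear decision tree model.

**Keywords:** Algorithm complexity; Hierarchical clustering; Integer link linkage; Proportional link linkage; Reversal.

## 1. Introduction

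Let $S$ be a set of $n$ objects, and let $D=[d_{xy}]$ be a symmetric dissimilarity matrix that is zero on the diagonal and positive elsewhere. A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering method extends $D$ to a dissimilarity $\delta_{ij}$ between disjoint nonempty sets $i$ and $j$. It starts from singleton clusters and repeatedly replaces a closest pair $i,j$ by their union $(ij)$, at *level* $\delta_{ij}$, until one cluster remains. We call any such sequence of agglomerations a *run*. Ties may be broken arbitrarily.

Sneath (1966) proposed two families of methods that depend only on the order of the data. In both, $\delta_{ij}$ is the $J$-th smallest, counting repetitions, of the $|i||j|$ values $d_{xy}$ with $x\in i$ and $y\in j$. *Proportional link linkage* (U-PLL), for real $0<U\le1$, takes $J=\lceil U|i||j|\rceil$. *Integer link linkage* (K-ILL), for a positive integer $K$, takes $J=\min\{K,|i||j|\}$.

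Day and Edelsbrunner (1985) established three facts about these families: K-ILL permits reversals exactly when $K>1$; U-PLL never permits them; and U-PLL can be computed in $O(n^2\log n)$ time and $O(n^2)$ space. We take the last two together as their main result, and we reprove all three in full as Theorems 1–3. We know of no later proofs. Gagolewski, Cena, James, and Beliakov (2023) study reversals for linkages that average order statistics, but they concentrate on weights generated by a fixed sequence of coefficients.

Our device is to keep a single number for each pair of clusters, the difference between the links it needs and the links it has. The device has familiar sources. Day and Edelsbrunner already use the additivity of link counts, and locating a quantile by the sign change of an additive function is standard in statistics (see Gneiting 2011). Its benefit here is that monotonicity and the correctness of the algorithm become the same argument.

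## 2. Reversals in Clustering Levels

A method is *monotonic* if $\delta_{(ij)k}\ge\delta_{ij}$ whenever a run agglomerates $i$ and $j$ and $k$ is another current cluster (Lance and Williams 1966). Dissimilarities between the other clusters do not change, so this says that the levels of a run never decrease. A decrease is called a *reversal*.

**Theorem 1** *Among the K-ILL methods, 1-ILL is monotonic and no other is.*

*Proof* For $K=1$ we have $\delta_{(ij)k}=\min\{\delta_{ik},\delta_{jk}\}\ge\delta_{ij}$.

For $K\ge2$, take two objects $a,b$ and a set $k$ of $K$ further objects, one of which is $c$. Put $d_{ab}=3$ and $d_{ac}=d_{bc}=4$. Give pairs within $k$ dissimilarity 1, and give all remaining pairs dissimilarity 2.

Every run first assembles $k$ at level 1. Each of $a,b$ has exactly $K$ dissimilarities to $k$, so $\delta_{ak}=\delta_{bk}=4$, and $a$ joins $b$ at level 3. Between $(ab)$ and $k$ the least value, 2, occurs $2K-2\ge K$ times. Hence the next level is 2. ●

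For $K=2$ this is the example in Figure 1 of Day and Edelsbrunner. To pass to general $K$ we merely replicate one object, whereas they choose an even integer $m$ and fill three regions of a $2m\times2m$ matrix. Their example is smaller for large $K$, but the theorem places no limit on $n$.

We turn to U-PLL. List the pairs of distinct objects in nondecreasing order of dissimilarity, with ties in any order, and read the list one pair at a time. At any moment, the *balance* of disjoint nonempty sets $i$ and $j$ is

$$w_{ij}=U|i||j|-(\text{number of pairs read so far that join } i \text{ to } j).$$

A balance *runs out* when it first ceases to be positive. This happens at the $\lceil U|i||j|\rceil$-th pair joining $i$ to $j$. The definition of U-PLL therefore reads:

$$w_{ij}\text{ runs out at a pair of dissimilarity }\delta_{ij}.\tag{1}$$

Both terms of the balance are additive, so for disjoint $i,j,k$ we have at every moment

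$$w_{(ij)k}=w_{ik}+w_{jk}.\tag{2}$$

**Theorem 2** *For every $0<U\le1$, the U-PLL method is monotonic.*

*Proof* By (2), $w_{(ij)k}$ cannot run out while $w_{ik}$ and $w_{jk}$ are both positive. So (1) gives $\delta_{(ij)k}\ge\min\{\delta_{ik},\delta_{jk}\}$, and this is at least $\delta_{ij}$ when $i,j$ is a closest pair. ●

The first inequality is a strong form of the reducibility of Bruynooghe (1978), and deducing monotonicity from it is standard (see Gagolewski et al. 2023). The original proof of Theorem 2 is also short. It fixes a threshold, counts the links below it, and removes and then restores a ceiling. With balances, the ceiling is dealt with once, in (1), and the same work gives the algorithm.

## 3. A Balance Algorithm for U-PLL Clustering

We charge unit time for a comparison or an arithmetic operation, and unit space for a number. Algorithms that scan sorted dissimilarities go back to Kruskal (1956) and Anderberg (1973). The one of Day and Edelsbrunner maintains cluster labels, cluster sizes, and link counts, and it tests each incremented count against $\lceil U|i||j|\rceil$.

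Table 1 keeps their scan and their labels, but it stores only balances. Its rule is to agglomerate two clusters as soon as their balance runs out. Each cluster is named by one of its members, and $z[x]$ names the cluster containing $x$. Thus $k$ is a current name exactly when $z[k]=k$. The entries $w[i,j]$ and $w[j,i]$ are the same cell.

**TABLE 1. Balance Algorithm for U-PLL**

```
begin
1.  z[x] ← x for all x;  w[x,y] ← U for all x ≠ y
2.  for each pair {x,y}, in nondecreasing order of d_xy, do
        i ← z[x];  j ← z[y]
        if i ≠ j then
3.          w[i,j] ← w[i,j] − 1
            if w[i,j] ≤ 0 then
4.              report that i and j agglomerate at level d_xy
5.              for each current name k ≠ i,j do w[i,k] ← w[i,k] + w[j,k]
6.              for each object v with z[v] = j do z[v] ← i
end
```

**Theorem 3** *For every $0<U\le1$ and every dissimilarity matrix, the balance algorithm reports a run of U-PLL, with its levels, in $O(n^2\log n)$ time and $O(n^2)$ space.*

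*Proof* The invariant is that, between readings, *the array $w$ holds the balances of the current clusters, and all of these are positive.* Line 1 establishes it.

Reading a pair within a cluster changes none of these balances. Reading a pair that joins $i$ to $j$ changes only $w_{ij}$, as recorded in line 3. Suppose that $w_{ij}$ now runs out. No other current balance has run out, so (1) shows that $i,j$ is a closest pair and that $\delta_{ij}=d_{xy}$. Line 4 is therefore correct. By (2), line 5 computes the new balances, and they are sums of positive numbers. The invariant is restored.

When the list ends every balance has run out, so by the invariant only one cluster remains.

Sorting takes $O(n^2\log n)$ time. Each reading takes constant time, apart from the $n-1$ agglomerations, which take $O(n)$ time each. The list and the arrays occupy $O(n^2)$ space. ●

The proof needs no separate treatment of ties and does not use Theorem 2. If $U$ is rational, scaling by its denominator makes every balance an integer.

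## 4. A Lower Bound for U-PLL Clustering

Apart from sorting, the balance algorithm takes $O(n^2)$ time. One may ask whether a faster algorithm could avoid the sort. Day and Edelsbrunner asked for matching upper and lower bounds, and we supply them in a standard model. Nothing above depends on this section.

A *linear decision tree* branches three ways at each internal node, according to the sign of an affine function of the entries of $D$. It *computes U-PLL* if the leaf reached by each dissimilarity matrix names the sequence of partitions in some run on that matrix. The model includes every deterministic algorithm that inspects $D$ only through comparisons, such as that of Table 1. We count leaves by convexity, following Dobkin and Lipton (1979).

**Theorem 4** *For fixed $0<U<1$, every linear decision tree that computes U-PLL on $n$ objects has depth $\Omega(n^2\log n)$. The implied constant depends on $U$.*

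*Proof* Let $n$ be large. Put $m=\lfloor n/2\rfloor$ and $q=\lfloor U(m-1)\rfloor$, and let $R$ be the set of integers in $[Uq,q]$. Then $|R|\ge(1-U)q=\Omega(n)$. Divide the objects into $a_1,\dots,a_m$ and a set $B$ of size $n-m$, and write $A_s=\{a_1,\dots,a_s\}$. The numbers

$$\lambda_s=\lceil Us\rceil-\frac1{s+2}\qquad(1\le s<m)$$

increase strictly and satisfy $\lceil Us\rceil-\frac12<\lambda_s<\lceil Us\rceil$.

Give $a_{s+1}$ dissimilarity $\lambda_s$ to every member of $A_s$, and give pairs within $B$ dissimilarity $m$. For each $b\in B$, choose a permutation $\pi_b$ of $\{1,\dots,m\}$ that fixes every number outside $R$, and put $d_{a_rb}=\pi_b(r)$. This defines a family of $(|R|!)^{n-m}$ matrices. Always $\pi_b(r)\ge\lceil Ur\rceil$, since $\pi_b(r)\ge Uq\ge Ur$ for $r\in R$ and $\pi_b(r)=r$ otherwise.

*On a matrix of the family, every run begins by forming $A_2,\dots,A_m$ in turn.* Suppose the current clusters are $A_s$ and singletons, with $s<m$. The pair $A_s,a_{s+1}$ has dissimilarity $\lambda_s$. Any other pair that avoids $B$ has dissimilarity $\lambda_t$ for some $t>s$. For $b\in B$, the $\lceil Us\rceil$-th smallest of the distinct positive integers $\pi_b(1),\dots,\pi_b(s)$ is at least $\lceil Us\rceil$. So is $\pi_b(r)$ for $r>s$, and so is $m$. Hence $A_s,a_{s+1}$ is the unique closest pair.

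*On the average of two different matrices of the family, no run begins in this way.* Choose $b$ whose permutations $\pi,\pi'$ in the two matrices differ. Let $J$ be the largest value with $\pi^{-1}(J)\ne\pi'^{-1}(J)$, so that $J\in R$. Larger values occupy the same positions in both permutations. Therefore the same $J$ positions carry the values $1,\dots,J$ in both, and these positions are all at most $q$. None of them carries $J$ in both permutations, so at each of them the average is at most $J-\frac12$.

Put $s=\lfloor J/U\rfloor$. From $Uq\le J\le U(m-1)$ we get $q\le s<m$, and from $J-U<Us\le J$ we get $\lceil Us\rceil=J$. On the average matrix it follows that

$$\delta_{A_s b}\le J-\tfrac12<\lambda_s=\delta_{A_s a_{s+1}}.$$

So $A_s$ cannot agglomerate with $a_{s+1}$ while $b$ is a singleton.

The matrices that reach a given leaf form a convex set. If two members of the family reached the same leaf, their average would reach it too and would receive a wrong answer. The depth is therefore at least $(n-m)\log_3(|R|!)=\Omega(n^2\log n)$. ●

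The restriction $U<1$ is necessary, because 1-PLL is complete linkage, which can be computed in $O(n^2)$ time (Murtagh 1983).

## 5. Conclusion

We described U-PLL by balances that fall as links are read and add as clusters agglomerate. This gave both the absence of reversals and a verified $O(n^2\log n)$ algorithm, for all $0<U\le1$ and with arbitrary ties. Replicating one object of a four-object example gave reversals for every K-ILL method with $K>1$. For fixed $0<U<1$, we showed that the time bound is optimal among linear decision trees.

The lower bound does not cover integer data that can be sorted without comparisons. Whenever the pairs can be sorted in $O(n^2)$ time, the whole algorithm runs in $O(n^2)$ time. It remains to determine the complexity when $U$ approaches 0 or 1 as $n$ grows.
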